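# Critical line of the globally optimal finite-time information machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauer, Barato and Seifert found a phase transition in a two-state information machine that maximizes the work of each period separately. We determine the phase diagram of the machine that maximizes the long-run work among all feedback schemes, with the same transition rates, period $t$ and symmetric measurement error $0<\epsilon<1/2$. There is a unique critical period $t_*(\epsilon)$. For $t\ge t_*$ the optimal machine never lifts the level just measured as occupied, whereas for $t<t_*$ every scheme attaining the maximal work must do so with positive frequency. The critical line is exactly the set on which the maximal work equals an explicit function. It lies strictly above the known line and diverges as $1/[2(1-2\epsilon)^2]$ for $\epsilon\to1/2$, while the known line stays below $t=2$. At fixed $\epsilon$ the transition is continuous, with a non-universal exponent. In a joint limit of long periods and weak measurements, the order parameter converges to the tail of a Bernoulli convolution.

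## 1. Introduction

A controller that measures a small system can extract work from a single heat bath, up to a limit set by the information it acquires [1]. In finite time part of this work is dissipated, and protocols minimizing the loss are known for several models [2, 3].

Bauer, Barato and Seifert [4] combined such protocols with repeated noisy measurements of a two-state system. Their machine computes the occupation probability from the measurement history and applies the protocol that gives the most work in the current period. Their central result is an exact critical line, beyond which the machine sometimes overrules its last measurement. Bechhoefer [5] related this transition to filtering in hidden Markov models, and Lathouwers and Bechhoefer [6] calculated thresholds for several uncontrolled models.

The machine of [4] is greedy. Extracting work randomizes the system, which destroys knowledge that could have been used later. Problems of this kind are described by a Bellman equation for the controller's belief [7]. Such equations have recently been solved for harmonic traps [8, 9] and used to improve on greedy work extraction from correlated quantum states [10]. To our knowledge, it has not been established whether the transition of [4] survives optimization over all periods, or where it then lies.

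In this paper we answer both questions for the model of [4]. The transition survives, and it constrains every feedback scheme: below the critical period, overruling measurements is necessary for maximal work. The phase diagram also changes qualitatively. The greedy machine never overrules a measurement if $t\ge2$, whereas the optimal machine has both phases at every $t$. In addition, we prove that the transitions of both machines are continuous in $t$ and express their exponents through the slope of a one-dimensional map. For the greedy machine, continuity had been indicated numerically in [4].

We do not have the solution of the Bellman equation in closed form. The main new step is an identity, equation (C.3), from which the unknown solution drops out at criticality, leaving only the maximal work. The single-period extremals are those of [4]. The idea of locating a threshold through a long run of equal outcomes comes from [4–6].

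Section 2 treats a single period and Sec. 3 constructs the optimal machine. The critical line is given in Sec. 4 and the behavior near it in Sec. 5. Section 6 concludes, and the appendices contain the proofs.

## 2. Single period

### 2.1. Model

The system has states $\pm$, and $p_\tau$ is the probability of state $+$ at time $\tau\in[0,t]$. We set $k_BT=1$. A protocol is a bounded measurable function $E_\tau$, the energy of $+$ minus that of $-$. The levels are degenerate before and after the period. As in [4], the downward rate is $1$ and the upward rate is $e^{-|E_\tau|}$:

$$\dot p=j_+-j_-,\qquad j_+=\min\{1,e^{-E}\}(1-p),\qquad j_-=\min\{1,e^{E}\}\,p. \tag{1}$$

We allow $E_\tau$ to change sign during a period. With $x=p_0$, $y=p_t$ and $H(p)=-p\ln p-(1-p)\ln(1-p)$, the mean extracted work is

$$W=\int_0^tE\dot p\,d\tau=H(y)-H(x)-\Sigma,\qquad \Sigma=\int_0^t(j_+-j_-)\ln\frac{j_+}{j_-}\,d\tau. \tag{2}$$

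### 2.2. Minimal dissipation

For $w>0$ let

$$h(w)=2w-\ln(1+w),\qquad \mu(w)=\ln\Big(1+\frac1w\Big)+\frac1{1+w}.$$

For $r>1$ there are unique numbers $0<a<b$ with

$$h(b)-h(a)=t,\qquad b(1+b)=r\,a(1+a). \tag{3}$$

We set $s(r)=r\mu(b)-\mu(a)$ for $r>1$ and $s(r)=0$ for $r\le1$, and define

$$c(x,y)=x\,s\Big(\frac yx\Big)+(1-x)\,s\Big(\frac{1-y}{1-x}\Big). \tag{4}$$

Both $s$ and $c$ depend on $t$. The following lemma is proved in Appendix A.

**Lemma 1.** *The function $c$ extends to a continuous, jointly convex function on $[0,1]^2$. Every protocol leading from $x\in(0,1)$ to $y$ has $\Sigma\ge c(x,y)$. If $x<y$ and $s'(y/x)\le H'(y)$, equality is attained by the strictly positive protocol*

$$E_\tau=\ln\frac{(1-p_\tau)w_\tau}{p_\tau(1+w_\tau)},\qquad p_\tau=x\,\frac{w_\tau(1+w_\tau)}{a(1+a)},\qquad h(w_\tau)=h(a)+\tau, \tag{5}$$

*where $a$ solves (3) with $r=y/x$.*

## 3. Feedback schemes

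### 3.1. Noisy measurements

Period $i$ starts with a measurement $m_i=\pm1$, which is wrong with probability $\epsilon\in(0,1/2)$, independently of everything else. We write

$$\theta=1-2\epsilon,\qquad q=2\epsilon(1-\epsilon),\qquad \rho=\frac{1-q}{\epsilon}.$$

A *feedback scheme* selects the protocol of period $i$ from $m_1,\dots,m_i$ and, possibly, independent random numbers. It observes nothing else. Given these data, let $x_i$ and $y_i$ be the probabilities of state $+$ at the start and end of period $i$, and let $W_i$ be the work (2). Initially $y_0=1/2$.

If $y_{i-1}=y$, the outcome $m_i=\pm1$ has probability $q_\pm(y)$ and leads to $x_i=B_\pm(y)$, where

$$q_+=\epsilon+\theta y,\qquad q_-=1-q_+,\qquad B_+=\frac{(1-\epsilon)y}{q_+},\qquad B_-=\frac{\epsilon y}{q_-}. \tag{6}$$

The average over the outcome is denoted by $Mf=q_+f(B_+)+q_-f(B_-)$.

Measurement $i$ is *overruled* if the level reported as occupied is lifted, that is, if $m_iE_\tau>0$ on a set of times of positive measure. Let $\phi_N$ be the expected fraction of the first $N$ measurements that are overruled, and let $\overline W_N=N^{-1}\sum_{i\le N}\langle W_i\rangle$.

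### 3.2. Optimal machine

For a continuous function $U$ on $[0,1]$ we define

$$\Psi=M(H+U)-H,\qquad (\mathcal TU)(x)=\min_{0\le y\le1}\,[c(x,y)+\Psi(y)]. \tag{7}$$

Let $\mathcal C$ be the set of continuous $U$ such that $U(1-x)=U(x)$, $U(1/2)=0$, $U$ is convex and $H+U$ is concave. The Bellman equation is

$$U=W^*+\mathcal TU. \tag{8}$$

**Theorem 1.** *For every $t>0$ and $0<\epsilon<1/2$, equation (8) has a unique solution $(W^*,U)\in\mathbb R\times\mathcal C$. The minimizer $P(x)$ in (7) is unique, and every feedback scheme satisfies*

$$\overline W_N\le W^*+\frac{\ln2}N-\frac{2\theta^2}N\sum_{i=1}^N\big\langle(y_i-P(x_i))^2\big\rangle. \tag{9}$$

*The rule $y_i=P(x_i)$ is realized by the protocol (5) if $x_i<1/2$, by its mirror image if $x_i>1/2$, and by $E=0$ if $x_i=1/2$. For this machine $\overline W_N\to W^*$, and $\phi=\lim\phi_N$ exists.*

The proof is in Appendix B. We call this machine *optimal*. The number $W^*(t,\epsilon)$ is the maximal long-run work per period, and $\phi$ is the order parameter. Iterating (7) gives $W^*$ to any accuracy:

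$$\big|W^*+N^{-1}(\mathcal T^N0)(1/2)\big|\le N^{-1}\ln2. \tag{10}$$

### 3.3. Greedy machine

The machine of [4] maximizes (2) in each period. Its final probability $P_{\rm gr}(x)$ is the minimizer in (7) for $U=\ln2-H$, for which $\Psi=\ln2-H$. In our notation, the critical period $t_{\rm gr}(\epsilon)$ found in [4] is the unique solution of

$$s'(\rho)=\ln\frac{1-\epsilon}{\epsilon}. \tag{11}$$

The order parameter $\phi_{\rm gr}$ of this machine is positive exactly for $t<t_{\rm gr}$.

We show in Appendix B that $x<P(x)<P_{\rm gr}(x)<1/2$ for $0<x<1/2$. The optimal machine thus keeps more of its knowledge for later periods. By (9), the greedy machine extracts strictly less than $W^*$ for all $t$ and $\epsilon$.

## 4. Phase transition

With $a$ and $b$ given by (3) for $r=\rho$, define

$$G(t,\epsilon)=\frac{\epsilon}{\theta}\,[\mu(b)-\epsilon\mu(a)]-\ln(1-q)-H(\epsilon). \tag{12}$$

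This function involves only single-period quantities. Our main result is the following.

**Theorem 2.** *For every $0<\epsilon<1/2$, the equation*

$$W^*(t,\epsilon)=G(t,\epsilon) \tag{13}$$

*has exactly one solution $t=t_*(\epsilon)\in(0,\infty)$.*

*(i) If $t\ge t_*$, or equivalently $W^*\ge G$, the optimal machine never overrules a measurement.*

*(ii) If $t<t_*$, there is a constant $\gamma(t,\epsilon)>0$ such that every feedback scheme obeys*

$$\liminf_{N\to\infty}\big[\phi_N+W^*-\overline W_N\big]\ge\gamma. \tag{14}$$

In case (ii) the optimal machine has $\phi>0$. Moreover, any scheme that always trusts its last measurement loses at least $\gamma$ per period, however much memory it uses to shape its protocols.

Any bounds on $W^*$ translate through (13) into bounds on $t_*$. Simple ones already determine both ends of the critical line.

**Theorem 3.** *For every $0<\epsilon<1/2$ we have $t_*>t_{\rm gr}$, $t_{\rm gr}<2$ and*

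$$t_0-\frac32\ln\rho\;\le\; t_*\;\le\; t_0+\frac{2(1-\sqrt{2\epsilon})^2}{\ln(1+\theta^2)},\qquad t_0=\frac{4\epsilon(1-\rho^{-1/2})(1-\epsilon\sqrt\rho)}{\theta\ln(1+\theta^2)}. \tag{15}$$

*For $\epsilon\to0$, both $t_*$ and $t_{\rm gr}$ are asymptotic to $e\epsilon$. For $\epsilon\to1/2$,*

$$t_*=\frac1{2\theta^2}+\frac3{8\theta}+O(1). \tag{16}$$

Both theorems are proved in Appendix C. At every fixed $t$, the optimal machine therefore has $\phi=0$ for small $\epsilon$ and $\phi>0$ for $\epsilon$ close to $1/2$.

The two lines are far apart at moderate errors. For $\epsilon=0.4$, equation (11) gives $t_{\rm gr}\simeq1.03$, while (15) gives $13.2<t_*<14.3$. The point $t=1.5$, $\epsilon=0.4$, which illustrates the phase $\phi_{\rm gr}=0$ in [4], lies well inside the phase $\phi>0$.

## 5. Critical behavior

### 5.1. Exponent

Let $\Phi=P\circ B_-$ be the map applied to $y_{i-1}$ when $m_i=-1$. On the critical line its largest fixed point is $\epsilon$.

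**Theorem 4.** *Fix $0<\epsilon<1/2$. At $t=t_*$ the derivative $\Lambda=\Phi'(\epsilon)$ exists and lies in $(0,1)$. As $t\uparrow t_*$,*

$$\phi=(t_*-t)^{\beta+o(1)},\qquad \beta=\frac{\ln(1-q)}{\ln\Lambda}>0. \tag{17}$$

*The exponent is not universal: $\beta\to0$ for $\epsilon\to0$, and $\beta\to1$ for $\epsilon\to1/2$.*

*Equation (17) also holds for $\phi_{\rm gr}$ as $t\uparrow t_{\rm gr}$, with $t_*$ replaced by $t_{\rm gr}$ and $\Lambda$ replaced by*

$$\Lambda_{\rm gr}=\frac{1-\epsilon}{1-q}\Big[1+\frac1{(1-\epsilon)\rho\,s''(\rho)}\Big]^{-1},$$

*evaluated at $t=t_{\rm gr}$.*

### 5.2. Scaling limit

Equation (16) identifies $t\theta^2$ as the scaling variable for weak measurements. In this limit the whole order parameter can be calculated.

**Theorem 5.** *Let $\epsilon\to1/2$ and $t\to\infty$ with $t\theta^2\to\kappa\in(0,\infty)$. Define $\lambda\in(0,1)$ by $\lambda+1/\lambda=2+\kappa$. Then*

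$$\phi\to\Pr\Big(\sum_{n\ge1}\lambda^n\xi_n>1\Big), \tag{18}$$

*where the $\xi_n=\pm1$ are independent fair signs.*

The limit is positive exactly for $\lambda>1/2$, that is, for $\kappa<1/2$, in agreement with (16). Theorems 4 and 5 are proved in Appendix D.

## 6. Conclusion

The transition found in [4] persists under optimization over all feedback schemes, and it marks the point at which overruling measurements becomes necessary for maximal work. On the critical line the maximal work is given by the explicit expression (12). The overruling phase is strictly larger than that of the greedy machine and extends to arbitrarily long periods.

The proofs use the rates (1), through the homogeneous form (4) of the dissipation. We have not obtained $W^*$ in closed form away from the critical line, so evaluating $t_*$ more precisely than (15) requires further estimates such as (10). We have also not shown that $t_*$ is monotone in $\epsilon$.

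## Appendix A. Properties of the minimal dissipation

Fix $a>0$, let $h(w_\tau)=h(a)+\tau$, and put $b=w_t$. From $h'=(1+2w)/(1+w)$ and $\mu'=-h'/[w(1+w)]$ we get

$$\frac d{d\tau}\ln[w(1+w)]=\frac1w,\qquad \frac d{d\tau}\mu(w)=-\frac1{w(1+w)}. \tag{A.1}$$

Let $r=b(1+b)/[a(1+a)]$, so that $t/b<\ln r<t/a$. Varying $a$ at fixed $t$, with $d\sigma=h'(a)\,da=h'(b)\,db$, gives

$$d\ln r=\Big(\frac1b-\frac1a\Big)d\sigma,\qquad d\mu(a)=r\,d\mu(b)=-\frac{d\sigma}{a(1+a)}.$$

Hence $r$ decreases strictly from $\infty$ to $1$ as $a$ increases. Equation (3) therefore has a unique solution, which is smooth in $(t,r)$, and

$$s'=\mu(b),\qquad rs'-s=\mu(a)>s',\qquad s''=\frac{a}{r(1+b)(b-a)}>0. \tag{A.2}$$

Since $b>t/2$, the slope $s'$ is bounded at fixed $t$. For $r\downarrow1$ we have $b>t/\ln r\to\infty$, $b/a<r$ and $2(b-a)=t+O(\ln r)$. Thus $s$ and $s'$ tend to zero, and

$$t\,s''(r)\to2\quad(r\downarrow1),\quad\text{uniformly for } t \text{ bounded away from } 0. \tag{A.3}$$

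We set $s''(1)=2/t$. The function $s$ is convex and $C^1$ with bounded slope, which gives the continuity and joint convexity of $c$.

**Inequalities.** Using $r-1=(b-a)(1+a+b)/[a(1+a)]$, we find for $r>1$

$$r(r-1)s''=\frac{1+a+b}{(1+a)(1+b)}<1,\qquad (r-1)s''=\frac{a(1+a+b)}{b(1+b)^2}<\frac2{1+b}<s'. \tag{A.4}$$

At fixed $r$, the expression $r\mu(w_t)-\mu(a)$ is stationary in $a$ at the solution of (3). Hence $\partial_ts=-r/[b(1+b)]=-1/[a(1+a)]$. Since $b>t/2$ and $\partial_ra<0$,

$$\partial_ts<0,\qquad\partial_ts'<0,\qquad -2/t\le\partial_tc\le0. \tag{A.5}$$

Next let $d=1-r^{-1/2}\le\frac12\ln r$. From $(1+b)/(1+a)<\sqrt r<b/a$ and $h'>1$ we obtain

$$t>2bd-\tfrac12\ln r,\qquad t>bd.$$

The second inequality shows that $s'\to\infty$ as $t\to0$. The first, with $s'>2/(1+b)$, gives the lower bound in

$$\frac{4(1-r^{-1/2})}{t+\frac32\ln r}\le s'(r)\le\frac{4(1-r^{-1/2})}{t}. \tag{A.6}$$

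For the upper bound put $\ell(w)=\sqrt{w(1+w)}$. Then $h'<2\ell'$ gives $t<2d\,\ell(b)$, and $\mu(b)<2/\ell(b)$. Integrating (A.6) yields

$$\frac{4(\sqrt r-1)^2}{t+\frac32\ln r}\le s(r)\le\frac{4(\sqrt r-1)^2}t. \tag{A.7}$$

**Proof of Lemma 1.** The case $y=x$ is $\Sigma\ge0$, and by symmetry we may assume $y>x$. Take $w_\tau$ corresponding to $r=y/x$. The tangent to the convex function $(z-1)\ln z$ at $z=1+1/w$ gives

$$(z-1)\ln z\ge\mu(w)(z-1)-\frac1{w(1+w)}.$$

Put $z=j_+/j_-$, multiply by $j_-$, and use $j_-\le p$ and (A.1). The integrand of $\Sigma$ is then at least $\frac d{d\tau}[\mu(w_\tau)p_\tau]$. Hence $\Sigma\ge y\mu(b)-x\mu(a)=c(x,y)$.

In (5), both $p_\tau$ and $p_\tau(1+1/w_\tau)$ increase, so $E_\tau$ decreases. Its final value is $H'(y)-\ln(1+1/b)>H'(y)-s'(r)\ge0$, so $E_\tau>0$ throughout. Along (5) we then have $j_-=p$ and $j_+=p(1+1/w)$. By (A.1) this path solves (1), and it makes both inequalities above equalities. ∎

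## Appendix B. Solution of the Bellman equation

Second derivatives of $U$ and $\Psi$, and first derivatives of $P$, are understood almost everywhere.

### B.1. One iteration

If $U\in\mathcal C$, then $U'$ is locally Lipschitz on $(0,1)$, with $0\le U''\le1/[x(1-x)]$ and $|U'|\le|H'|$. In particular, $\mathcal C$ is convex and compact in the uniform norm, and $0\le U\le\ln2-H$.

From $B_\pm'=\epsilon(1-\epsilon)/q_\pm^2$ we obtain

$$(Mf)'=\theta[f(B_+)-f(B_-)]+\sum_\pm\frac{\epsilon(1-\epsilon)}{q_\pm}f'(B_\pm),\qquad (Mf)''=\sum_\pm\frac{\epsilon^2(1-\epsilon)^2}{q_\pm^3}f''(B_\pm). \tag{B.1}$$

The mutual information of a measurement is $H-MH=H(q_+)-H(\epsilon)$. Therefore

$$\Psi=MU-H(q_+)+H(\epsilon),\qquad 4\theta^2\le\frac{\theta^2}{q_+q_-}\le\Psi''\le\frac1{y(1-y)}. \tag{B.2}$$

The last inequality holds because $M(H+U)$ is concave. By strong convexity the minimizer $P(x)$ is unique and continuous on $[0,1]$, and

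$$c(x,y)+\Psi(y)\ge(\mathcal TU)(x)+2\theta^2(y-P(x))^2. \tag{B.3}$$

Symmetry gives $P(1-x)=1-P(x)$, and joint convexity shows that $\mathcal TU$ is convex.

Let $0<x<1/2$. The $y$-derivative of $c+\Psi$ is negative at $y=x$ and positive at $y=1/2$. Hence $y=P(x)$ lies in $(x,1/2)$, and with $r=y/x$,

$$s'(r)=-\Psi'(y),\qquad(\mathcal TU)'(x)=s(r)-rs'(r). \tag{B.4}$$

The second equation holds because the $C^1$ function $c(\cdot,y)+\Psi(y)$ touches the convex function $\mathcal TU$ from above at $x$.

The first equation expresses $r$, and hence $x=y/r$, as a locally Lipschitz function of $y$, with $dr/dy=-\Psi''/s''$. By (A.3) this remains valid up to $y=1/2$. Thus $P$ is increasing and locally bi-Lipschitz on $(0,1)$, and for $x<1/2$,

$$P'(x)=\frac r{1+x\Psi''(y)/s''(r)},\qquad(\mathcal TU)''(x)=\frac{r^2\Psi''(y)}{1+x\Psi''(y)/s''(r)}. \tag{B.5}$$

Using (B.2) and (A.4),

$$\frac1{(\mathcal TU)''}=\frac1{r^2\Psi''}+\frac x{r^2s''}>\frac{y(1-y)}{r^2}+\frac{x(r-1)}r=x(1-x). \tag{B.6}$$

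Consequently $U\mapsto\mathcal TU-(\mathcal TU)(1/2)$ maps $\mathcal C$ into itself.

### B.2. Existence and optimality

The operator $\mathcal T$ is monotone and commutes with adding constants, so it is non-expansive in the uniform norm. Schauder's theorem now gives a solution of (8) in $\mathcal C$. Since $\mathcal T^NU=U-NW^*$, estimate (10) follows, and $W^*$ is unique. By (10) and (A.5), $W^*$ is nondecreasing and locally Lipschitz in $t$.

Evaluating (8) at $x=1/2$, and then at $x=\epsilon$ with the trial value $y=1/2$, we obtain with (A.7)

$$W^*=\ln2-H(\epsilon)-U(\epsilon),\qquad 0\le U(\epsilon)\le c(\epsilon,\tfrac12)\le\frac{2(1-\sqrt{2\epsilon})^2}t. \tag{B.7}$$

By (B.6), $(H+U)''<0$. Hence $\Psi''<-H''$, and so $-\Psi'<H'$ on $(0,1/2)$. Together with (B.4) and Lemma 1, this shows that protocol (5) realizes $P(x)$ with $\Sigma=c(x,P(x))$. It also shows that $P<P_{\rm gr}$ on $(0,1/2)$, because $P_{\rm gr}(x)$ is the zero of the increasing function $y\mapsto s'(y/x)-H'(y)$.

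Put $F=H+U$, which takes values in $[0,\ln2]$. For any scheme, (2), Lemma 1 and (B.3) give

$$W_i+F(x_i)-MF(y_i)=U(x_i)-\Sigma_i-\Psi(y_i)\le W^*-2\theta^2(y_i-P(x_i))^2.$$

Equality holds for the optimal machine. Since $\langle MF(y_i)\rangle=\langle F(x_{i+1})\rangle$, summing over $i$ proves (9), and also $\overline W_N\to W^*$ for the optimal machine.

### B.3. Long-time behavior

We first show that $P(0)>0$. Otherwise (B.4) and the boundedness of $s'$ would make $\Psi'(0^+)$ finite. Equations (B.1) and (B.2) would then give $\Psi'(0^+)=U'(0^+)-\theta H'(\epsilon)<U'(0^+)$. On the other hand, (A.2) and (B.4) give $U'(x)<\Psi'(P(x))$, and letting $x\to0$ yields a contradiction. We also have $P_{\rm gr}(0)>0$, because $H'(0^+)=\infty$.

For the optimal machine, $y_i$ is a Markov chain that moves by the increasing maps $\Phi_\pm=P\circ B_\pm$, with $\Phi_-=\Phi\le\Phi_+$. We have $\Phi(0)>0$, and $\Phi(y)<y$ on $[1/2,1]$. The largest fixed point $y^\dagger$ of $\Phi$ therefore lies in $(0,1/2)$, and

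$$\Phi(y)<y\ \text{ for }y>y^\dagger,\qquad \Phi^n(1)\downarrow y^\dagger,\qquad y^\dagger\le y_i\le1-y^\dagger\ \text{ for all } i. \tag{B.8}$$

We now use the splitting argument for monotone chains [11]. The transition operator $Kf=q_+f(\Phi_+)+q_-f(\Phi_-)$ preserves nondecreasing functions, because $q_+$ is increasing. Choose $n$ with $\Phi_-^n(1)\le1/2\le\Phi_+^n(0)$. Every word of $n$ outcomes has probability at least $\epsilon^n$. For nondecreasing $f$ it follows that

$$\epsilon^nf(\tfrac12)+(1-\epsilon^n)\inf f\le K^nf\le\epsilon^nf(\tfrac12)+(1-\epsilon^n)\sup f.$$

Hence $K^if$ converges uniformly to a constant for every $f$ of bounded variation.

Since $B_+(\epsilon)=1/2$, the machine overrules measurement $i+1$ exactly when $y_i<\epsilon$ and $m_{i+1}=+1$, or in the mirror situation. Therefore the limit

$$\phi=2\lim_{i\to\infty}\big\langle q_+(y_i)\,\mathbf 1\{y_i<\epsilon\}\big\rangle \tag{B.9}$$

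exists. By (B.8), it is positive if $y^\dagger<\epsilon$, and no measurement is ever overruled if $y^\dagger\ge\epsilon$.

These arguments apply equally to the greedy machine. In each of its periods, with probability at least $1/2$, the value $\min\{x_i,1-x_i\}$ lies in $[B_-(P_{\rm gr}(0)),\epsilon]$. On this interval $P_{\rm gr}-P$ has a positive minimum, so (9) gives the strict loss stated in Sec. 3.3.

### B.4. Uniqueness

Let $U_1,U_2\in\mathcal C$ solve (8), with minimizers $P_1,P_2$, and put $D=U_2-U_1$. By (B.3),

$$MD(P_2)+2\theta^2(P_1-P_2)^2\le D\le MD(P_1)-2\theta^2(P_1-P_2)^2.$$

On the set where $D$ is maximal, and on the set where it is minimal, we thus have $P_1=P_2$. Both sets are invariant under $B_\pm\circ P_1$.

Let $K_1$ be the transition operator of $P_1$. For every $i$, the function $K_1^i(MD)$ then takes both values $\max D$ and $\min D$. Since $MD=\Psi_2-\Psi_1$ has bounded variation, these values coincide by B.3. Hence $D=D(1/2)=0$, which completes the proof of Theorem 1. ∎

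By uniqueness, compactness of $\mathcal C$ and (A.5), $U$ depends continuously on $t$ in the uniform norm. By (B.3), so does $P$.

## Appendix C. Critical line

### C.1. Elimination of the value function

Define

$$L(y)=\Psi(y)-\frac{q_+(y)}\theta\Psi'(y),\qquad \Gamma(r)=\frac\epsilon\theta\big[(1-\epsilon r)s'(r)+\epsilon s(r)\big].$$

We have $L'=-q_+\Psi''/\theta<0$. Moreover $\Gamma'=\epsilon(1-\epsilon r)s''/\theta>0$ for $1<r<1/\epsilon$.

For $0<y\le1/2$ put $x=B_-(y)$ and

$$\rho_y=\frac yx=\frac{q_-}\epsilon=1+\frac{\theta(1-y)}\epsilon,\qquad g(y)=\Gamma(\rho_y)-\ln q_--H(\epsilon).$$

Then $1<\rho_y<1/\epsilon$ and $\rho_\epsilon=\rho$. By (A.2), $g(\epsilon)=G(t,\epsilon)$.

We insert (B.1) and (B.2) into $L$. The value $U(B_+)$ cancels. Using $\epsilon(1-\epsilon)q_+/(\theta q_-)=x+\epsilon^2/\theta$, we find

$$L(y)=U(x)-\Big(x+\frac{\epsilon^2}\theta\Big)U'(x)-\frac{\epsilon(1-\epsilon)}\theta U'(B_+(y))+\ln q_-+H(\epsilon). \tag{C.1}$$

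Now let $z=\Phi(y)=P(x)$ and $r=z/x$. By (8) and (B.4),

$$U(x)=W^*+xs(r)+\Psi(z),\qquad U'(x)=s(r)-rs'(r),\qquad \Psi'(z)=-s'(r).$$

These relations give

$$U(x)-\Big(x+\frac{\epsilon^2}\theta\Big)U'(x)=W^*+L(z)-\Gamma(r). \tag{C.2}$$

Combining (C.1) and (C.2), we arrive at

$$W^*-g(y)-\frac{\epsilon(1-\epsilon)}\theta\,U'(B_+(y))=\big[L(y)-L(\Phi(y))\big]+\Big[\Gamma\Big(\frac{\Phi(y)}x\Big)-\Gamma\Big(\frac yx\Big)\Big]. \tag{C.3}$$

The right side is zero if $\Phi(y)=y$ and negative if $\Phi(y)<y$. The quantity $U'(B_+(y))$ vanishes at $y=\epsilon$, because $B_+(\epsilon)=1/2$, and is nonnegative for $y>\epsilon$.

We also need the implication

$$g(y)\le\ln2-H(\epsilon)\quad\Longrightarrow\quad g'(y)>0. \tag{C.4}$$

Its hypothesis gives

$$\frac{\epsilon q_+}\theta s'(\rho_y)\le\Gamma(\rho_y)\le\ln(2q_-)\le\theta(1-2y).$$

By (A.4), it follows that $q_+s''(\rho_y)<\epsilon q_+s'(\rho_y)/[\theta(1-y)]\le\theta$. Hence $g'=\theta/q_--q_+s''(\rho_y)>0$, which proves (C.4).

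There are now three cases.

- If $y^\dagger<\epsilon$, then $\Phi(\epsilon)<\epsilon$, and (C.3) at $y=\epsilon$ gives $W^*<G$.
- If $y^\dagger=\epsilon$, the same equation gives $W^*=G$.
- If $y^\dagger>\epsilon$, then (C.3) at $y^\dagger$ and (B.7) give $g(y^\dagger)\le W^*\le\ln2-H(\epsilon)$. By (C.4), $g$ cannot reach the level $\ln2-H(\epsilon)$ from above as $y$ increases. So $g$ does not exceed this level on $[\epsilon,y^\dagger]$, and it is strictly increasing there. Hence $G<g(y^\dagger)\le W^*$.

We have shown that

$$\operatorname{sign}(y^\dagger-\epsilon)=\operatorname{sign}(W^*-G). \tag{C.5}$$

### C.2. Proof of Theorem 2

By (A.5), $\partial_tG<0$, so $G-W^*$ is continuous and strictly decreasing in $t$. Since $2(1-q)=1+\theta^2$, equation (B.7) gives

$$G-W^*=\Gamma(\rho)+U(\epsilon)-\ln(1+\theta^2). \tag{C.6}$$

By Appendix A and (B.7), this tends to $+\infty$ for $t\to0$ and to $-\ln(1+\theta^2)$ for $t\to\infty$. Thus $t_*$ exists and is unique. Part (i) follows from (C.5) and B.3.

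For part (ii) we have $y^\dagger<\epsilon$. Choose $n$ with $\Phi^n(1)<\epsilon$, and consider an arbitrary scheme. Suppose that in $n+1$ consecutive periods the outcomes are $-1,\dots,-1,+1$, and that $|y_j-P(x_j)|\le\eta$ in each of them. By continuity and monotonicity of the maps, and since $P(0)>0$, for all small $\eta$ the last of these periods starts from a point $x$ in a fixed compact interval $X\subset(0,1/2)$. This holds whatever happened before.

If the last measurement is not overruled, then $E\le0$ almost everywhere in that period, so $\dot p\ge1-2p$. The period then ends at

$$y\ge R(x):=\tfrac12-(\tfrac12-x)e^{-2t}.$$

The optimal protocol is strictly positive on $X$, so $P<R$ there. If we also take $\eta<\min_X(R-P)$, the last measurement must be overruled.

The given word of outcomes has probability at least $\epsilon^{n+1}$. For $i>n$, Chebyshev's inequality therefore yields

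$$\epsilon^{n+1}\le\Pr(\text{measurement } i\text{ is overruled})+\eta^{-2}\sum_{j=i-n}^i\big\langle(y_j-P(x_j))^2\big\rangle.$$

Averaging over $i$ and using (9) gives $\liminf\,[\phi_N+C(W^*-\overline W_N)]\ge\epsilon^{n+1}$, with $C=(n+1)/(2\theta^2\eta^2)>1$. This implies (14) with $\gamma=\epsilon^{n+1}/C$. ∎

### C.3. Proof of Theorem 3

For the greedy machine, (B.4) shows that the fixed points of $P_{\rm gr}\circ B_-$ are the zeros of $\Delta(y)=s'(\rho_y)-H'(y)$ in $(0,1/2)$. By (A.4) and (A.5),

$$\Delta'(y)>\frac1{y(1-y)}-\frac1{1-y}>0,\qquad\partial_t\Delta<0. \tag{C.7}$$

The fixed point is thus unique, and it is below $\epsilon$ exactly when $\Delta(\epsilon)>0$. This recovers (11). From (A.6) and $\rho<(1-\epsilon)/\epsilon$ we get $t_{\rm gr}\le2\ln\rho/H'(\epsilon)<2$.

At $t_*$ we have $\Phi(\epsilon)=\epsilon$, so $s'(\rho)=-\Psi'(\epsilon)<H'(\epsilon)$. Since $\partial_ts'<0$, it follows that $t_*>t_{\rm gr}$.

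By (A.6) and (A.7),

$$\frac{t_0}{t+\frac32\ln\rho}\le\frac{\Gamma(\rho)}{\ln(1+\theta^2)}\le\frac{t_0}t.$$

Setting (C.6) to zero and using (B.7) proves (15). For $\theta\to0$, both bounds in (15) differ from $t_0$ by $O(1)$. With $\rho=(1+\theta^2)/(1-\theta)$ we have

$$1-\rho^{-1/2}=\tfrac\theta2\big[1+\tfrac54\theta+O(\theta^2)\big],\qquad 1-\epsilon\sqrt\rho=\tfrac12\big[1+\tfrac12\theta+O(\theta^2)\big],$$

which gives (16).

Finally, let $\epsilon\to0$ with $t=\zeta\epsilon$ and $\zeta>0$ fixed. The inequality $t>bd$ and equation (3) give $b\sim t$ and $a\sim\epsilon t$. Hence

$$\Delta(\epsilon)\to1-\ln\zeta,\qquad G/\epsilon\to2-\ln\zeta.$$

For $\zeta<e$ we eventually have $t<t_{\rm gr}<t_*$. For $\zeta>e$, consider the scheme that always lifts the level reported as empty to the constant height $1$. That level is initially occupied with probability $\epsilon$, so the scheme extracts $(t/e)(1+o(1))$ per period. Since $\zeta/e>1>2-\ln\zeta$, eventually $W^*>G$, that is, $t>t_*$. ∎

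## Appendix D. Exponent and scaling limit

### D.1. Regularity at the critical point

Equations (8), (B.1), (B.2) and (B.5) give a closed equation for the curvature,

$$\Psi''(y)=\frac{\theta^2}{q_+q_-}+\sum_\pm\frac{\epsilon^2(1-\epsilon)^2}{q_\pm^3}\,\frac{r_\pm^2\,\Psi''(\Phi_\pm(y))}{1+x_\pm\Psi''(\Phi_\pm(y))/s''(r_\pm)}. \tag{D.1}$$

Here $x_\pm=\min\{B_\pm,1-B_\pm\}$ and $r_\pm=P(x_\pm)/x_\pm$. The equation holds almost everywhere because the maps involved are locally bi-Lipschitz. Its coefficients are continuous in $(t,y)$.

Fix $\epsilon$. At $t=t_*$ the interval $I=[\epsilon,1-\epsilon]$ is invariant under $\Phi_\pm$. For $y\in I$, let $\overline k(y)$ and $\underline k(y)$ be the upper and lower limits of $\Psi''(y')$ as $(t,y')\to(t_*,y)$, ignoring a null set of $y'$ for each $t$. By (B.2), both lie between $4\theta^2$ and $1/[\epsilon(1-\epsilon)]$.

Write the right side of (D.1) at $t_*$ as $A+\mathcal N[\Psi'']$, where $A=\theta^2/(q_+q_-)$. The operator $\mathcal N$ is monotone, and $\mathcal N[\nu k]\le\nu\mathcal N[k]$ for $\nu\ge1$. Taking limits in (D.1) gives

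$$\overline k\le A+\mathcal N[\overline k],\qquad\underline k\ge A+\mathcal N[\underline k].$$

With $\nu=\sup_I\overline k/\underline k$, we obtain $\overline k\le A+\nu(\underline k-A)$. Hence $\nu\le\nu-4\theta^2\epsilon(1-\epsilon)(\nu-1)$, which forces $\nu=1$.

By (B.5), the difference quotients of $\Phi$ between two points tending to $\epsilon$ therefore converge, as $t\to t_*$, to

$$\Lambda=\frac{1-\epsilon}{1-q}\Big[1+\frac{\epsilon\,\overline k(\epsilon)}{\rho\,s''(\rho)}\Big]^{-1}>0. \tag{D.2}$$

At $t_*$ we have $\Phi(y)<y$ for $y>\epsilon$, so $\Lambda\le1$. If $\Lambda$ were $1$, the right side of (C.3) would be $o(y-\epsilon)$ as $y\downarrow\epsilon$. The left side, however, is at most $g(\epsilon)-g(y)$, and $g'(\epsilon)>0$ by (C.4). Thus $\Lambda<1$.

### D.2. Power law

Let $t\uparrow t_*$ and put $\delta=\epsilon-y^\dagger>0$. Since $\Lambda<1$, for each small $\eta>0$ we have $\Phi(\epsilon-\eta)>\epsilon-\eta$ at $t_*$, and hence at nearby $t$. Therefore $\delta\to0$. Equation (C.3) at $y^\dagger$ reads

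$$G-W^*=g(\epsilon)-g(y^\dagger)+\frac{\epsilon(1-\epsilon)}\theta\,\big|U'(B_+(y^\dagger))\big|.$$

The right side lies between two positive multiples of $\delta$, because $g'(\epsilon)>0$ and $|U'|\le|H'|$. The left side lies between two positive multiples of $t_*-t$, because $\partial_tG<0$ and $W^*$ is nondecreasing and locally Lipschitz. Hence $\delta\asymp t_*-t$.

It remains to estimate the mass near the edge $y^\dagger$. The counting argument below is familiar from the random-field Ising chain [12]. Fix a small $\eta$ and let $J=[y^\dagger,y^\dagger+\eta]$. For $t$ close to $t_*$, the slopes of $\Phi$ on $J$ lie in an interval $[\Lambda_1,\Lambda_2]\subset(0,1)$, and $q_-\in[\pi_1,\pi_2]$ on $J$. These bounds can be chosen independent of $t$, with $\Lambda_{1,2}\to\Lambda$ and $\pi_{1,2}\to1-q$ as $\eta\to0$.

*Lower bound.* By (B.8) and continuity in $t$, there is an $n_0$ independent of $t$ with $\Phi^{n_0}(1)\in J$. Let $n$ be the smallest integer with $\eta\Lambda_2^n<\delta$. A run of $n_0+n$ outcomes $-1$ then leads below $\epsilon$ from any state of the chain. Thus $\Pr(y_i<\epsilon)\ge\epsilon^{n_0}\pi_1^n$ for large $i$.

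*Upper bound.* An outcome $+1$ leads to a point at or above $\Phi_+(y^\dagger)$. This value tends to $1/2$, so it lies above $J$. Consequently, $y_j-y^\dagger<\eta\Lambda_1$ implies

$$m_j=-1,\qquad y_{j-1}\in J,\qquad y_{j-1}-y^\dagger\le(y_j-y^\dagger)/\Lambda_1.$$

Let $n'$ be the largest integer with $\delta\le\eta\Lambda_1^{n'}$. The event $y_i<\epsilon$ requires the last $n'$ outcomes to be $-1$, each drawn from a state in $J$. Thus $\Pr(y_i<\epsilon)\le\pi_2^{n'}$.

We insert these bounds into (B.9), let $\delta\to0$, and then let $\eta\to0$. This gives $\ln\phi/\ln\delta\to\ln(1-q)/\ln\Lambda$, which is (17).

For the greedy machine $\Psi''=1/[y(1-y)]$ is continuous, and (D.2) becomes $\Lambda_{\rm gr}$. Inequality (A.4) gives $\Lambda_{\rm gr}<1/\rho<1$. By (C.7) and the implicit function theorem, $\delta\asymp t_{\rm gr}-t$. The counting argument is unchanged.

### D.3. Scaling limit

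Consider a sequence with $\theta\to0$ and $t\theta^2\to\kappa$. Let $\overline k$ and $\underline k$ now denote the upper and lower essential limits of $t\Psi''(y)/4$ along this sequence as $y\to1/2$. In this limit $q_\pm$, $x_\pm$ and $\Phi_\pm(y)$ tend to $1/2$ and $r_\pm\to1$. By (A.3), $ts''(r_\pm)\to2$.

The last fraction in (D.1) is at most $r_\pm^2s''(r_\pm)/x_\pm$, so $\overline k$ is finite. Taking limits in (D.1) gives

$$\overline k\le\kappa+\frac{\overline k}{1+\overline k},\qquad\underline k\ge\kappa+\frac{\underline k}{1+\underline k}.$$

Both limits therefore equal the positive root $k$ of $k^2/(1+k)=\kappa$. By (B.5), the slopes of $P$ near $1/2$ converge to $1/(1+k)=\lambda$.

Put $z_i=(2y_i-1)/\theta$. In this variable, (6) reads

$$q_\pm=\frac{1\pm\theta^2z}2,\qquad\frac{2B_\pm-1}\theta=\frac{z\pm1}{1\pm\theta^2z}.$$

Hence $z_i=\lambda(z_{i-1}+m_i)+o(1)$, uniformly for $|z_{i-1}|\le1/(1-\lambda)$. This interval contains $z_0=0$ and is eventually invariant. For fixed $n$ it follows that, uniformly in $i\ge n$,

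$$\Big|z_i-\sum_{j=1}^n\lambda^jm_{i+1-j}\Big|\le\frac{\lambda^n}{1-\lambda}+o(1).$$

The joint law of these $n$ outcomes tends, uniformly in $i$, to that of independent fair signs.

The sum $\sum_{j\ge1}\lambda^j\xi_j$ has no atoms. Indeed, by Lévy's theorem [13], a convergent sum of independent variables can have an atom only if the product of their largest atoms is positive. Since $y_i<\epsilon$ means $z_i<-1$, and $2q_+\to1$, letting $n\to\infty$ in (B.9) and using symmetry proves Theorem 5. ∎

### D.4. Limits of the exponent

For $\epsilon\to1/2$ along the critical line, (16) gives $\kappa=1/2$ and $\lambda=1/2$. By D.3, $\Lambda\to1/2$. Since also $1-q\to1/2$, we obtain $\beta\to1$.

For $\epsilon\to0$, inequalities (B.2) and (A.4) show that the bracket in (D.2) is at least $1+4\theta^2\epsilon(\rho-1)$, which tends to $5$. Hence $\limsup\Lambda\le1/5$. Since $\ln(1-q)\to0$, we obtain $\beta\to0$. This completes the proof of Theorem 4. ∎
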